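# The Generalized Inverse and the Characteristic Polynomial in O(log² n) Parallel Time and O(n^ω) Exact Arithmetic Operations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Newton's iteration, as accelerated by Pan and Schreiber, approximates the generalized inverse of an $n\times n$ matrix in parallel time $O(\log^2 n)$ when the matrix is well conditioned. For arbitrary matrices, earlier methods with this running time either use random numbers or do more work than a matrix multiplication by a power of $n$.

We remove both drawbacks in exact arithmetic. Let $\omega>2$ be the exponent of any fixed bilinear algorithm for matrix multiplication. Over every commutative ring, we compute the determinant, the characteristic polynomial and the adjugate with $O(n^\omega)$ additions and multiplications in parallel time $O(\log^2 n)$. No divisions, tests or random choices are needed. With $n$ zero tests and one division, the same bounds hold for the rank and the Moore-Penrose inverse of every real matrix. The method applies Newton's iteration to a sequence of block Toeplitz matrices of truncated power series, whose blocks shrink as the series grow longer. We make no claim of stability in floating point arithmetic.

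We give applications to polynomials in a matrix and to the suppression of small singular values. A sequential Monte Carlo variant finds the characteristic polynomial of a matrix of $b$-bit integers in $n^\omega b$ bit operations, up to logarithmic factors.

**Key Words:** parallel matrix computation, Newton iteration, generalized inverse, characteristic polynomial, division-free algorithm, block Toeplitz matrix.

## 1. Introduction

Two $n\times n$ matrices can be multiplied with $O(n^\omega)$ operations in parallel time $O(\log n)$. Newton's iteration is attractive because it reduces inversion to such products. Pan and Reif [21] analyzed it as a parallel algorithm. Pan and Schreiber [22] accelerated it and adapted it to ranks, projections and truncated generalized inverses.

The number of products in their bounds grows like the logarithm of the condition number $\kappa(A)$. The time bound $O(\log^2 n)$ therefore requires $\kappa(A)\le n^{O(1)}$, and even then the work is that of order $\log n$ products. This leaves a basic question: can *every* matrix be inverted, deterministically, in time $O(\log^2 n)$ with the work of a constant number of products?

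We show that it can, if arithmetic is exact. With $O(n^\omega)$ operations and in parallel time $O(\log^2 n)$, we

- compute the characteristic polynomial and the determinant over any commutative ring, without division (Theorem 5.1);
- compute the adjugate, and $p(A)$ for any polynomial $p$ of degree less than $n$, again without division, and hence invert any nonsingular matrix over any field (Theorem 6.1);
- compute the rank and the generalized inverse $A^+$ of any real matrix, and count its singular values above a given threshold (Theorem 7.1).

The exponent cannot be lowered without improving matrix multiplication, because the product $XY$ is a block of the inverse of
$$\begin{bmatrix} I&X&0\\0&I&Y\\0&0&I\end{bmatrix}.$$

The table lists the closest results known to us for the inverse, the determinant or the characteristic polynomial.

| Method | Operations | Parallel time | Restrictions |
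|---|---|---|---|
| Csanky [6], as improved by Preparata and Sarwate [24] | $O(n^{\omega+1/2})$ | $O(\log^2 n)$ | divides by $2,\dots,n$ |
| Berkowitz [2], Chistov [4] | about $n^{\omega+1}$ | $O(\log^2 n)$ | none |
| Newton iteration [21], [22] | $O(n^\omega\log n)$ | $O(\log^2 n)$ | approximate; $\kappa(A)\le n^{O(1)}$ |
| Kaltofen and Pan [13] | $O(n^\omega\log n)$ | $O(\log^2 n)$ | randomized; field of characteristic $0$ or $>n$ |
| Neiger and Pernet [18] | $O(n^\omega)$ | sequential | field; divisions and tests |
| Theorems 5.1 and 6.1 | $O(n^\omega)$ | $O(\log^2 n)$ | none |

Galil and Pan [8] lowered the exponent $\omega+1/2$ slightly. Pan [19] gave processor-efficient algorithms for integer inputs. Sanders, Speck and Steffen [26] removed the extra logarithm from the work of Newton's method, with a running time that still depends on $\kappa(A)$.

The division-free bound improves on earlier ones even for sequential computation. Following Strassen [28] and Kaltofen [12], Kaltofen and Villard [15] obtained the exponent $3.2$ with classical multiplication and $2.6973$ with $\omega\approx2.376$. They reached the same exponents for the bit complexity of the characteristic polynomial of an integer matrix. Storjohann [27] attained the exponent $\omega$ for the integer determinant. Theorem 8.2 attains it for the whole characteristic polynomial, by a Monte Carlo algorithm.

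Most of our ingredients are known. The sequence of projected powers $U^TB^jV$ comes from the block Wiedemann method [5], [15]. Avoiding divisions by expanding about a known matrix is due to Strassen [28], and was combined with such sequences in [12], [15]. Newton's iteration for Toeplitz matrices of power series is due to Pan [20]. Over fields, successive reduction of a block size appears in [16], [23]. Kinoshita and Li [17] balance a shrinking degree against a growing one in a different problem, the composition of power series.

The new point is the choice of what to carry from one block size to the next. The linear recurrence satisfied by the projected powers has coefficients that are infinite series, so truncation loses information about them. The projected powers themselves are polynomials of low degree, so a truncated computation gives them *exactly*. We therefore keep the sequence and discard the recurrence. The next stage can then work to a higher order without returning to the large matrix.

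### 1.1 Contents

Section 2 fixes the model of computation. Section 3 treats block Toeplitz systems, Section 4 gives the reduction of the block size, and Section 5 assembles the algorithm. The adjugate and the generalized inverse follow in Sections 6 and 7. Section 8 concerns integer matrices, and Section 9 states what remains open.

## 2. Notation

Throughout, $R$ is a commutative ring with identity. A *circuit* over $R$ has constants and two-input gates $+,-,\times$. Its *size* is the number of operations, and its *depth* is the parallel time. By the usual scheduling principle, size $O(n^\omega)$ and depth $O(\log^2 n)$ correspond to $O(n^\omega/\log^2 n)$ processors. Logarithms are to base two, and $n\ge2$.

We fix $\omega$ with $2<\omega\le3$, and a bilinear algorithm over $R$ that multiplies $h\times h$ matrices with at most $h^\omega$ products, for some $h\ge2$. The value $\omega=3$ is always available. Over a field, so is any smaller value that exceeds the exponent of matrix multiplication. Applied recursively, the algorithm multiplies $m\times m$ matrices in size $O(m^\omega)$ and depth $O(\log m)$. It consists of linear operations and a single layer of products. Implied constants may depend on $\omega$ and on this algorithm.

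We use two published results.

**Theorem 2.1** (Cantor and Kaltofen [3]). *Polynomials over $R$ of degree less than $d$, $d\ge2$, can be multiplied by a circuit of size $O(d\log^2 d)$ and depth $O(\log d)$.*

**Theorem 2.2** (Baur and Strassen [1], Kaltofen and Singer [14]). *If a polynomial has a circuit of size $L$ and depth $D$, then all its first partial derivatives together have a circuit of size $O(L)$ and depth $O(D+\log L)$.*

An *$(m,t)$-product* is a product of two $m\times m$ matrices whose entries lie in $R[x,z]$ and have degree less than $t$ in each variable. The substitution $x=z^{2t}$ turns a product of two entries into a univariate product of degree $O(t^2)$, and linear operations act coefficientwise. Hence an $(m,t)$-product has
$$\text{size } O(m^\omega t^2\log^2 t),\qquad \text{depth } O(\log mt). \tag{2.1}$$

We write $R_t=R[z]/(z^t)$ and $\chi_A(\lambda)=\det(\lambda I-A)$. A square matrix over $R_t$ is invertible if its value at $z=0$ is invertible.

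## 3. Newton Iteration for Block Toeplitz Matrices

The Newton step for inverting a matrix $T$ is
$$\hat X=X(2I-TX),\qquad\text{so that}\qquad I-T\hat X=(I-TX)^2. \tag{3.1}$$
For a matrix of power series, each step doubles the number of correct terms. No condition number enters. When $T$ is block Toeplitz, the iterates can be kept in a compressed form. This is the technique of [20], and we give the details of the block version that we need.

Let $T$ consist of $s\times s$ blocks of order $m$ over $R_t$, where block $(i,j)$ depends only on $j-i$. Blocks are numbered from $0$. Assume that $T\equiv I \pmod z$. Define two shifts of a block column $v=(v_0,\dots,v_{s-1})$ by
$$Z_0v=(0,v_0,\dots,v_{s-2}),\qquad Z_1v=(v_{s-1},v_0,\dots,v_{s-2}).$$

The matrix $Z_1T-TZ_0$ vanishes outside its first block row and last block column. Therefore
$$Z_1T-TZ_0=GH, \tag{3.2}$$
where $G$ is $sm\times2m$ and $H$ is $2m\times sm$. Both are formed from identity blocks and differences of blocks of $T$.

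Since $Z_0^s=0$, every matrix $X$ satisfies the telescoping identity
$$X=\sum_{i=0}^{s-1}Z_0^i\,(XZ_1-Z_0X)\,Z_1^{-i-1}.$$
Multiplying (3.2) by $T^{-1}$ on both sides gives $T^{-1}Z_1-Z_0T^{-1}=(T^{-1}G)(HT^{-1})$. Thus
$$T^{-1}=\Phi(T^{-1}G,\;HT^{-1}),\qquad\text{where}\quad \Phi(Y,W)\equiv\sum_{i=0}^{s-1}Z_0^i\,YW\,Z_1^{-i-1}. \tag{3.3}$$

It therefore suffices to iterate on the two thin factors. Start from $Y^{(0)}=G$ and $W^{(0)}=H$, and put
$$X_k=\Phi(Y^{(k)},W^{(k)}),\qquad Y^{(k+1)}=X_k(2G-TX_kG),\qquad W^{(k+1)}=(2H-HX_kT)X_k. \tag{3.4}$$
The matrix $X_k$ is never formed.

**Lemma 3.1.** *Let $t\ge2s$, let $T$ be as above, and let $v$ be an $sm\times m$ matrix over $R_t$. Then $T^{-1}v$ can be computed by a circuit of*
$$\text{size } O(m^\omega t^2\log^3 t),\qquad\text{depth } O(\log t\,\log mt). \tag{3.5}$$

**Proof.** We claim that $Y^{(k)}\equiv T^{-1}G$ and $W^{(k)}\equiv HT^{-1}$ modulo $z^{2^k}$. This holds for $k=0$ because $T\equiv I \pmod z$. If it holds for $k$, then $X_k\equiv T^{-1} \pmod{z^{2^k}}$ by (3.3). By (3.1), the Newton update $\hat X_k$ is correct modulo $z^{2^{k+1}}$. Since $Y^{(k+1)}=\hat X_kG$ and $W^{(k+1)}=H\hat X_k$, the claim follows. Hence $T^{-1}v=X_kv$ for $k=\lceil\log t\rceil$.

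Each step multiplies $T$ or $\Phi(Y,W)$ by a bounded number of block columns or block rows of width at most $2m$. Let $Y_j$ and $W_j$ be the blocks of $Y$ and $W$. For a block column $v$,
$$(\Phi v)_l=\sum_{i\le l}Y_{l-i}\,a_i,\qquad a_i=\sum_jW_j\,v_{(j+i+1)\bmod s}.$$
For a block row $u$,
$$(u\Phi)_j=\sum_i a_i'\,W_{(j-i-1)\bmod s},\qquad a_i'=\sum_{l\ge i}u_l\,Y_{l-i}.$$

Each of these four families of sums is a convolution of block sequences, after reversing one sequence if necessary. It can be read off a product of matrix polynomials in $x$ of degree less than $s$, reduced modulo $x^s-1$ in the cyclic cases. Multiplication by $T$ is likewise a convolution with its $2s-1$ distinct blocks.

A step thus takes $O(1)$ additions and $(m,t)$-products. There are $O(\log t)$ steps, so (2.1) gives (3.5). QED

## 4. Trading Dimension for Degree

Let $A\in R^{n\times n}$. We may assume that $n$ is a power of two, since bordering $A$ with zeros only multiplies $\chi_A$ by a power of $\lambda$. Let $e_0,\dots,e_{n-1}$ be the unit vectors, and let $N$ be the shift with $Ne_i=e_{i+1}$ and $Ne_{n-1}=0$. Put
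$$B=N+z(A-N).$$
Then $B=N$ at $z=0$ and $B=A$ at $z=1$.

For each divisor $s$ of $n$, set $m=n/s$ and define the $n\times m$ matrices
$$V_s=[e_0,e_s,\dots,e_{n-s}],\qquad U_s=[e_{s-1},e_{2s-1},\dots,e_{n-1}].$$
The *moments of level $s$* are the $m\times m$ polynomial matrices
$$M_j^{(s)}=U_s^TB^jV_s,\qquad j\ge0.$$
Let $\mathcal M_s$ be the list of the first $2s$ of them. In particular, $\mathcal M_1=(I,B)$. Two properties are immediate:

(i) the entries of $M_j^{(s)}$ have degree at most $j$ in $z$;

(ii) if $s$ divides $s'$, then $M_j^{(s')}$ is a submatrix of $M_j^{(s)}$.

By (i), each list $\mathcal M_s$ consists of only $O(m^2s^2)=O(n^2)$ elements of $R$. We now show that each list determines the later ones.

Fix $s$ and $t\ge2s$, and omit the index $s$ from $U$, $V$ and $M_j$. Consider the $n\times n$ matrices
$$K=[V,\;BV,\;\dots,\;B^{s-1}V],\qquad L=\begin{bmatrix}U^TB^{s-1}\\ \vdots\\ U^TB\\ U^T\end{bmatrix}.$$
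They are used only in the analysis. At $z=0$, column $a$ of block $j$ of $K$ is $N^je_{as}=e_{as+j}$. Row $a$ of block $i$ of $L$ is $e_{as+s-1}^TN^{s-1-i}=e_{as+i}^T$. So $K(0)$ is a permutation matrix and $L(0)=K(0)^T$.

It follows that $K$ and $L$ are invertible over $R_t$, and that the block Toeplitz matrix
$$T=LK=\big(M_{s-1-i+j}\big)_{i,j=0}^{s-1}$$
satisfies $T\equiv I\pmod z$. Consider, over $R_t$, the system
$$T\begin{bmatrix}C_0\\ \vdots\\ C_{s-1}\end{bmatrix}=\begin{bmatrix}M_{2s-1}\\ \vdots\\ M_s\end{bmatrix}. \tag{4.1}$$
All of its data belong to $\mathcal M_s$. Its right side is $LB^sV$, so cancelling $L$ gives
$$B^sV\equiv\sum_{j=0}^{s-1}B^jVC_j\pmod{z^t}. \tag{4.2}$$
Multiplying on the left by $U^TB^k$, we obtain
$$M_{k+s}\equiv\sum_{j=0}^{s-1}M_{k+j}C_j \pmod{z^t}\qquad\text{for all }k\ge0. \tag{4.3}$$

**Theorem 4.1.** *Let $s<s'\le n$ be powers of two, and put $m=n/s$ and $t=2s'$. Then $\mathcal M_{s'}$ can be computed exactly from $\mathcal M_s$ by a circuit of the size and depth (3.5).*

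**Proof.** The members of $\mathcal M_s$ are known as polynomials, and hence modulo $z^t$. Solve (4.1) over $R_t$ by Lemma 3.1. Over the same ring, define
$$F(x)=\sum_{k\ge0}M_kx^k,\qquad D(x)=I-\sum_{j=0}^{s-1}C_jx^{s-j}.$$
By (4.3), the coefficient of $x^{k+s}$ in $FD$ vanishes for every $k\ge0$. So $E=FD$ is a polynomial of degree less than $s$ in $x$. It is obtained from $D$ and $M_0,\dots,M_{s-1}$ by one $(m,t)$-product.

Since $D(0)=I$, the iteration (3.1), started at $I$, gives $D^{-1}$ modulo $x^t$ in $\log t$ steps of two $(m,t)$-products each. One further product gives $F=ED^{-1}$ modulo $x^t$. The total cost is within (3.5).

We now know $M_k$ modulo $z^t$ for every $k<t$. By (i), these matrices have degree less than $t$, so we know them exactly. By (ii), the list $\mathcal M_{s'}$ consists of submatrices of them. QED

## 5. Computing the Characteristic Polynomial

If $s'=2s$, the size in Theorem 4.1 is $n^\omega s^{2-\omega}$ times a power of $\log 4s$. This decreases geometrically with the level. Repeated doubling would therefore give size $O(n^\omega)$ and depth $O(\log^3 n)$. To reduce the depth, we spend part of the decrease on longer strides. Let
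$$\gamma=(\omega-2)/4.$$

**ALGORITHM CHARPOLY.**

INPUT: $A\in R^{n\times n}$, with $n$ a power of two.

OUTPUT: $\chi_A$.

STEP 0 [INITIALIZE]: Set $B:=N+z(A-N)$, $s:=1$ and $\mathcal M_1:=(I,B)$.

STEP 1 [SHRINK THE BLOCKS]: While $s<n$:

- let $s'$ be the least power of two exceeding $s^{1+\gamma}$, or $n$ if that is smaller;
- compute $\mathcal M_{s'}$ from $\mathcal M_s$ by Theorem 4.1;
- set $s:=s'$.

STEP 2 [SCALAR RECURRENCE]: Solve (4.1) with $s=n$ and $t=2n$. Represent each scalar $C_j$ by a polynomial in $z$ of degree less than $2n$.

STEP 3 [EVALUATE]: Return $\lambda^n-\sum_{j<n}C_j(1)\lambda^j$.

**Theorem 5.1.** *Over every commutative ring, ALGORITHM CHARPOLY is a circuit of size $O(n^\omega)$ and depth $O(\log^2 n)$ that computes all the coefficients of $\chi_A$.*

**Proof.** The sequence of levels depends only on $n$ and $\omega$, so the algorithm is a circuit. By Theorem 4.1, STEP 1 ends with the exact list $\mathcal M_n$.

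At level $n$ we have $V=e_0$, and the vectors $e_0,Be_0,\dots,B^{n-1}e_0$ form a basis over $R_{2n}$. Equation (4.2) expresses $B^ne_0$ in this basis, and so does the Cayley-Hamilton theorem. Hence
$$\chi_B(\lambda)\equiv\lambda^n-\sum_{j<n}C_j\lambda^j\pmod{z^{2n}}.$$
The left side has degree at most $n$ in $z$, so the congruence is an equality of polynomials. Setting $z=1$ gives $\chi_A$.

*Size.* In the passage from $s$ to $s'$ we have $t=2s'\le4s^{1+\gamma}$. Since $2+2\gamma-\omega=-2\gamma$, the size (3.5) is
$$O\big((n/s)^\omega s^{2+2\gamma}\log^34s\big)=O\big(n^\omega s^{-2\gamma}\log^34s\big).$$
The levels are distinct powers of two, and $\sum_{i\ge0}2^{-2\gamma i}(i+2)^3$ converges. So STEP 1 has size $O(n^\omega)$. The other steps have size $O(n^2\log^3n)$, which is $O(n^\omega)$ because $\omega>2$.

*Depth.* Let the levels be $1=s_0<s_1<\dots<s_l=n$. Since $mt\le2n^2$, the passage to $s_i$ has depth $O(\log s_i\,\log n)$. For $1\le i<l$ we have $\log s_i>(1+\gamma)\log s_{i-1}$. Therefore
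$$\sum_{i=1}^{l}\log s_i\le\log n+\log n\sum_{j\ge0}(1+\gamma)^{-j}=O(\log n).$$
So STEP 1 has depth $O(\log^2n)$. STEP 2 has depth $O(\log^2 n)$ by Lemma 3.1, and STEP 3 has depth $O(\log n)$. QED

**Remark 5.1.** In [15] a single block size is used. Small blocks make the sequence expensive to generate, while large blocks make its recurrence expensive to compute to order $n$ in $z$. Here the order $n$ is needed only after the blocks have become small, and no power of $B$ beyond $B^3$ is formed in full.

## 6. The Adjugate and Polynomials in a Matrix

For $A=(\alpha_{ij})$, define scalars $c_k$ and matrices $\Gamma_k$ by
$$c(x)=\det(I-xA)=\sum_{k=0}^nc_kx^k,\qquad \operatorname{adj}(I-xA)=\sum_{k=0}^{n-1}\Gamma_kx^k. \tag{6.1}$$
The $c_k$ are the coefficients of $\chi_A$ in reverse order. Expansion by cofactors gives $\partial c(x)/\partial\alpha_{ij}=-x\operatorname{adj}(I-xA)_{ji}$, that is,
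$$\partial c_{k+1}/\partial\alpha_{ij}=-(\Gamma_k)_{ji}. \tag{6.2}$$

**Theorem 6.1.** *Over every commutative ring, each of the following can be computed by a circuit of size $O(n^\omega)$ and depth $O(\log^2n)$:*

*(a) $\sum_k y_k\Gamma_k$, from $A$ and scalars $y_0,\dots,y_{n-1}$;*

*(b) $\operatorname{adj}A$, from $A$;*

*(c) $p(A)$, from $A$ and the coefficients of a polynomial $p$ of degree less than $n$.*

*Over a field, any nonsingular matrix can be inverted within the same bounds with one division.*

**Proof.** Apply Theorem 5.1 to a matrix of indeterminates. It shows that the polynomial $f(A,y)=-\sum_ky_kc_{k+1}$ has a circuit of the stated size and depth. By (6.2), its derivatives with respect to the $\alpha_{ij}$ are the entries of $\sum_ky_k\Gamma_k$. So Theorem 2.2 gives (a).

Part (b) follows from $\operatorname{adj}A=(-1)^{n-1}\Gamma_{n-1}$, and the inverse is $(\det A)^{-1}\operatorname{adj}A$.

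For (c), compute $1/c(x)=\sum_jd_jx^j$ modulo $x^n$ by (3.1). This needs no division, because $c_0=1$. From $\sum_jA^jx^j=\operatorname{adj}(I-xA)/c(x)$ we get $A^j=\sum_{k\le j}d_{j-k}\Gamma_k$ for $j<n$. If $p=\sum_jp_j\lambda^j$, apply (a) with $y_k=\sum_{j\ge k}p_jd_{j-k}$. QED

**Remark 6.1.** Over fields, Giesbrecht [10] obtained (c) up to logarithmic factors by a randomized algorithm with divisions.

## 7. The Generalized Inverse and Its Truncations

In this section $A$ is a real $n\times n$ matrix; a rectangular matrix can be bordered with zeros. We also allow divisions, comparisons and selections, each at unit cost. Write the singular value decomposition as $A=\sum_i\sigma_iu_iv_i^T$, with $\sigma_1\ge\dots\ge\sigma_r>0$ and $\sigma_i=0$ for $i>r$.

Following [22], for $\varepsilon>0$ let $A(\varepsilon)$ be the sum of the terms with $\sigma_i>\varepsilon$. Let $A^+(\varepsilon)$ be its generalized inverse, and let $P(\varepsilon)$ be the orthogonal projection onto its range. Put $S=A^TA$.

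**Theorem 7.1.** *For every real $A$ and every $\varepsilon>0$, the rank of $A$, the matrix $A^+$ and the rank of $A(\varepsilon)$ can be computed exactly and deterministically, with $O(n^\omega)$ operations in parallel time $O(\log^2n)$. The computation of $A^+$ uses $n$ zero tests and at most one division.*

**Proof.** Let $c_k$ and $\Gamma_k$ be the quantities (6.1) for the matrix $S$. Then $c(x)=\prod_{i\le r}(1-x\sigma_i^2)$. So $r$ is the largest index with $c_r\ne0$. If $r=0$, then $A^+=0$.

Otherwise, for $i\le r$, the vector $v_i$ is an eigenvector of $\operatorname{adj}(I-xS)$ with eigenvalue $c(x)/(1-x\sigma_i^2)$. Comparing coefficients of $x^{r-1}$ gives $\Gamma_{r-1}v_i=-c_r\sigma_i^{-2}v_i$. This yields Decell's formula [7],
$$A^+=-c_r^{-1}\,\Gamma_{r-1}A^T.$$
The zero tests on $c_1,\dots,c_n$ determine, in time $O(\log n)$, the vector $y$ with $y_{r-1}=1$ and all other entries zero. Theorem 6.1(a) then supplies $\Gamma_{r-1}$.

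The rank of $A(\varepsilon)$ is the number of positive roots of the characteristic polynomial of $S-\varepsilon^2I$. All its roots are real. By Descartes' rule, that number therefore equals the number of sign changes among its nonzero coefficients. QED

The matrices $A(\varepsilon)$, $A^+(\varepsilon)$ and $P(\varepsilon)$ are not rational functions of $A$, so they must be approximated. Theorem 6.1(c) lets us run the whole iteration on polynomials and return to matrices only at the end.

**Theorem 7.2.** *Let $0<\theta,\delta\le1/2$ be given, and suppose that $|\sigma_i^2-\varepsilon^2|\ge\theta(\|A\|_F^2+\varepsilon^2)$ for all $i\le n$. Put $k=\log\log(1/(\theta\delta))$. Then $P(\varepsilon)$, $A(\varepsilon)$ and $A^+(\varepsilon)$ can be computed with errors at most $\delta$, $\delta\|A\|_2$ and $4\delta/\varepsilon$ in the 2-norm, using $O(n^\omega+kn^2\log^2n)$ operations in parallel time $O(k\log^2n)$.*

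**Proof.** The eigenvalues $\lambda_i$ of $J=(S-\varepsilon^2I)/(\|A\|_F^2+\varepsilon^2)$ have moduli in $[\theta,1]$. We use the standard scaled Newton iteration for the sign function.

If $\rho^{-2}\le|\xi|\le\rho^2$, then $(\xi+1/\xi)/(2\rho)$ has the sign of $\xi$ and modulus in $[\rho^{-1},\rho]$. Taking $\rho=\dots,256,16,4,2$ in turn, we bring all moduli into $[1/2,2]$ in $O(k)$ steps. After that, each step $\xi\mapsto(\xi+1/\xi)/2$ squares $(|\xi|-1)/(|\xi|+1)$. So $O(k)$ steps in all approximate every $\operatorname{sign}\lambda_i$ within $\delta$.

Compute $\chi_J$, and perform these steps in the algebra $\mathbb R[\lambda]/(\chi_J)$, starting from $\lambda$. The values of an iterate $g$ at the $\lambda_i$ are the scalar iterates. They are nonzero, so $g$ is invertible in the algebra.

Precompute $1/\det(I-xJ)$ modulo $x^{n+1}$, and from it the power sums of the $\lambda_i$. A product in the algebra then takes three polynomial multiplications [9, Chapter 9]. To invert $g$, proceed as follows.

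1. Form $g,g^2,\dots,g^n$ in $O(\log n)$ rounds of products.
2. Obtain $\tau_j=\sum_ig(\lambda_i)^j$, for $j\le n$, as inner products with the power sums.
3. Compute $\prod_i(1-xg(\lambda_i))=\exp(-\sum_j\tau_jx^j/j)$ modulo $x^{n+1}$, by summing the exponential series.
4. Express $g^{-1}$ through the powers of $g$ by the Cayley-Hamilton theorem.

This takes $O(n)$ polynomial multiplications in $O(\log n)$ rounds, and $O(n^2)$ other operations. An iteration step therefore has size $O(n^2\log^2n)$ and depth $O(\log^2n)$.

For the last iterate $g$, compute $\Pi=(I+g(J))/2$ by Theorem 6.1(c). It is within $\delta$ of the projection onto the span of the $v_i$ with $\sigma_i>\varepsilon$. Hence $A\Pi$ approximates $A(\varepsilon)$ as required. The same construction for $A^T$ gives $P(\varepsilon)$.

Finally, compute
$$X=\big(\varepsilon^2I+(S-\varepsilon^2I)\Pi\big)^{-1}\Pi A^T.$$
On $v_i$, the matrix being inverted has eigenvalue $\max(\sigma_i^2,\varepsilon^2)(1+\eta_i)$, where $|\eta_i|\le\delta$. Thus $X=\sum_i\xi_iv_iu_i^T$, with $|\xi_i-1/\sigma_i|\le4\delta/\sigma_i$ if $\sigma_i>\varepsilon$, and $|\xi_i|\le2\delta/\varepsilon$ otherwise. QED

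## 8. Integer Matrices

For an integer matrix, the length of a moment in bits can take the place of its degree in $z$. We can no longer deform $A$ into a convenient matrix, so we choose the projections at random and allow the block Toeplitz systems to be singular.

In this section the bilinear algorithm has rational coefficients, and $\tilde O$ hides powers of $\log nb$. We use the standard quasi-linear algorithms for multimodular reduction, Chinese remaindering, minimal polynomials of scalar sequences, squarefree decomposition and multifactor Hensel lifting [9]. We also use the following result of Giorgi, Jeannerod and Villard [11].

> Let $Q$ be an $m\times2m$ polynomial matrix over a field. With $m^\omega d$ field operations, up to logarithmic factors, one can compute a basis $w_1,\dots,w_{2m}$ of the module $\{w:Qw\equiv0 \bmod x^d\}$ such that every member $w$ equals $\sum_i a_iw_i$ with $\deg a_i+\deg w_i\le\deg w$.

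The next lemma is known from the analysis of the block Wiedemann method [29], [15]. We include a proof, which follows Rosenbrock [25].

**Lemma 8.1.** *Let $A\in\mathbb Q^{n\times n}$ and $n=ms$. For $V\in\mathbb Q^{n\times m}$, put $K(V)=[V,AV,\dots,A^{s-1}V]$. There is a minor of $K(V)$, not identically zero in $V$, with the following property: whenever it is nonzero, its order is the rank of $K(V)$, and the range of $K(V)$ is invariant under $A$.*

**Proof.** Let $\nu$ be the largest dimension of an $A$-invariant subspace generated by $m$ vectors. The range of $K(V)$ always lies in such a subspace. It therefore suffices to find one $V$ for which $K(V)$ has rank $\nu$.

With $x$ acting as $A$, a subspace attaining $\nu$ is isomorphic to $\mathbb Q[x]^m/D\,\mathbb Q[x]^m$, where $\deg\det D=\nu$. Unimodular row and column operations on $D$ preserve this description. After column reduction and a constant row transformation, column $j$ of $D$ is $x^{k_j}e_j$ plus terms of lower degree, and $\sum_jk_j=\nu$.

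Suppose that $k_i\ge k_j+2$. Add $x$ times row $j$ to row $i$. Column $j$ now has degree $k_j+1$ and leading coefficient $e_i$. No other column increases in degree, and the coefficient of $x^{k_i}$ in column $i$ is still a multiple of $e_i$. Cancel that coefficient with a multiple of $x^{k_i-k_j-1}$ times column $j$.

The degree bounds $k_i,k_j$ have become $k_i-1,k_j+1$. All the bounds still sum to $\deg\det D$, so the matrix of the corresponding coefficients is nonsingular and can again be normalized to $I$. The sum of the squared degrees has decreased.

Repeating this, we reach $k_j\le\lceil\nu/m\rceil\le s$ for all $j$. Each $x^se_j$ is then congruent to a vector of degree less than $s$. So the vectors of degree less than $s$ span the quotient. Take the images of the $e_j$ as the columns of $V$. QED

**Theorem 8.2.** *Let $A$ be an $n\times n$ integer matrix with entries less than $2^b$ in modulus, $b\ge1$. A sequential Monte Carlo algorithm computes $\chi_A$, correctly with probability at least $3/4$, in $\tilde O(n^\omega b)$ bit operations.*

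**Proof.** Assume that $n$ is a power of two, and put $\beta=b+\log n$. Let $\mu$ be the minimal polynomial of $A$, let $d$ be its degree, and let $g$ be its squarefree part. The eigenvalues of $A$ have modulus at most $n2^b$, so every monic divisor of $\chi_A$ in $\mathbb Z[\lambda]$ has coefficients of $O(n\beta)$ bits.

*Random choices.* Draw two $n\times n$ matrices with independent entries uniform in $\{1,\dots,64n^2\}$. Let $U_s$ and $V_s$ now denote their first $m=n/s$ columns, and put $M_j^{(s)}=U_s^TA^jV_s$. Property (ii) of Section 4 still holds. In place of (i), the entries of $M_j^{(s)}$ have $O((j+1)\beta)$ bits.

For each power of two $s<n$, take the minors given by Lemma 8.1 for $(A,V_s)$ and for $(A^T,U_s)$. Take also the Hankel determinant $\det(M^{(n)}_{i+j})_{0\le i,j<d}$. It is not identically zero: choose $V_n$ with minimal polynomial $\mu$, and then $U_n$ so that the first $d$ moments are $0,\dots,0,1$.

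The product of all these polynomials has degree at most $2n\log n+2n\le4n^2$. By the Schwartz-Zippel lemma, its value is nonzero with probability at least $15/16$. Assume that it is.

Call a prime *bad* if it divides this value or the discriminant of $g$. Each determinant involved has $O(n^2\beta)$ bits, so there are $O(n^2\beta\log n)$ bad primes. Draw $\Theta(n\beta)$ random primes between $(n\beta)^a$ and $2(n\beta)^a$. For a large enough constant $a$, they exceed $n$ and the denominators of the bilinear algorithm, and with probability at least $15/16$ they are distinct and none is bad. Assume this too.

*Doubling the level.* Suppose that $M_0,\dots,M_{2s-1}$ of level $s<n$ are known exactly, and let $p$ be one of the primes. By Lemma 8.1 and Cramer's rule, $A^sV_s=K(V_s)C$ for a rational matrix $C$ whose denominators are prime to $p$. The same holds for $A^T$ and $U_s$. Modulo $p$, the moments therefore satisfy two recurrences,
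$$M_{k+s}=\sum_{j<s}M_{k+j}C_j,\qquad M_{k+s}=\sum_{j<s}C_j'M_{k+j}\qquad(k\ge0). \tag{8.1}$$

Let $F=\sum_kM_kx^k$ over $\mathbb F_p$. By the first recurrence, there are $m\times m$ polynomial matrices $D$ and $E$ with
$$FD\equiv E \pmod{x^{2s}},\qquad D(0)=I,\qquad \deg D\le s,\qquad\deg E<s. \tag{8.2}$$
Every solution of (8.2) satisfies $FD=E$. Indeed, the coefficients of $x^{k+s}$ in $FD$, for $k\ge0$, obey the second recurrence in (8.1), and the first $s$ of them vanish.

To find a solution, apply the result of [11] to $Q=[xF,\,-I]$ modulo $x^{2s+1}$. For any solution of (8.2), the columns of $\begin{bmatrix}D\\xE\end{bmatrix}$ belong to the module and have degree at most $s$. Hence the constant terms of the upper halves of the basis vectors of degree at most $s$ span $\mathbb F_p^m$. Take constant combinations of these vectors whose upper halves have the unit vectors as constant terms. Their lower halves are divisible by $x$, and they give a solution of (8.2).

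Newton's iteration now gives $F=ED^{-1}$ modulo $x^{4s}$. The work for one prime is $\tilde O(m^\omega s)$.

The integer matrices $M_0,\dots,M_{4s-1}$ have entries of $O(s\beta)$ bits, so $O(s\beta)$ primes determine them exactly. They contain the first $4s$ moments of level $2s$ as submatrices. Including reduction and Chinese remaindering, this level costs
$$\tilde O(m^\omega s^2\beta)=\tilde O(n^\omega s^{2-\omega}\beta).$$
Level $1$ is formed by direct multiplication. So we obtain the first $2n$ scalar moments in $\tilde O(n^\omega\beta)$ bit operations.

*Recovering $\chi_A$.* Modulo each chosen prime, $\mu$ annihilates the scalar sequence. No nonzero polynomial of lower degree does, because the Hankel determinant is nonzero. We therefore obtain $\mu$ modulo each prime, and then its squarefree part, which is the reduction of $g$. Chinese remaindering gives $g$.

The multiplicities are found by Hensel lifting, a device of Storjohann also used in [15]. Write $\chi_A=\prod_ig_i^{\,i}$ with $g=\prod_ig_i$. For one chosen prime $p$, compute $\chi_A$ modulo $p$ by Theorem 5.1. Since $g$ is squarefree modulo $p$, the squarefree decomposition of this polynomial consists of the $g_i$ modulo $p$. Lift the coprime factorization $g=\prod_ig_i$ to $O(n\beta)$ bits. This recovers the $g_i$, and hence $\chi_A$. Apart from the use of Theorem 5.1, these last computations cost $\tilde O(n^2\beta)$. QED

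## 9. Discussion

In exact arithmetic, the characteristic polynomial and the inverse can be computed in time $O(\log^2n)$ with the work of a constant number of matrix products. The same is true of the generalized inverse and the numerical rank of a real matrix. Neither a bound on the condition number nor randomization is needed. Newton's iteration remains the basic tool, but it is applied to power series, where its starting value is known and its convergence is quadratic from the first step.

The results have limits. The constants are large, and our bounds on them grow as $\omega$ approaches $2$. The power series can have very large coefficients, and we have neither analyzed rounding errors nor run experiments. For well-conditioned problems in floating point arithmetic, the iterations of [22] remain the appropriate methods.

Three questions are left open. Theorem 7.1 uses the positivity of $A^TA$, and we do not obtain its bounds for the rank over an arbitrary field. We do not know whether Theorem 8.2 can be made deterministic. Finally, we do not know whether the bounds of Theorem 6.1 can be met by a numerically stable algorithm.
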